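# The giant irreducible factor in the spectrum of large random trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shape of the factorization over $\mathbb Q$ of the characteristic polynomial of a uniform random labeled tree on $n$ nodes. With probability tending to 1, the eigenvalues which have a nowhere vanishing eigenvector are the roots of a single irreducible polynomial. Its degree is $(\kappa+o(1))n$, where $\kappa>0$ is the weight of the continuous component of the limiting spectral density. With probability tending to 1, every other eigenvalue belongs to a tree on at most $(\log n)^C$ nodes. No Riemann hypothesis is assumed. We also bound the heights of the delta peaks by a stretched exponential of their order.

## 1. Introduction

The spectral density of a uniform random labeled tree converges to a deterministic measure $\mu$ [Bhamidi et al., 2012]. This measure has an atom, or delta peak, at every eigenvalue of a finite tree. These are exactly the totally real algebraic integers [Salez, 2015]. We write
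$$\kappa=1-\sum_\lambda \mu(\{\lambda\})$$
for the remaining weight. The simulations of [Golinelli, 2003] give $\kappa\approx0.80827$.

Golinelli introduced two arithmetic notions to describe the peaks. The *order* $\tau(\lambda)$ is the size of the smallest tree with eigenvalue $\lambda$; it is at least the algebraic degree of $\lambda$. A tree is *$\lambda$-pure* if it has an eigenvector for $\lambda$ with no zero coordinate. He asked how the order of an eigenvalue of a given tree can be found without listing all smaller trees. He also observed that degeneracies occur only at small orders, and that the peaks decay exponentially with the order.

We show that in almost every tree, purity separates the spectrum into eigenvalues of very small order and a single class of algebraic conjugates. Let
$$G_T(x)=\prod_{\lambda:\ T\text{ is }\lambda\text{-pure}}(x-\lambda).$$
By the Perron–Frobenius theorem, the largest eigenvalue of $T$ is a root of $G_T$.

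**Theorem 1.** *Let $T$ be a uniform labeled tree on $n$ nodes. There is a constant $C$ such that, with probability tending to 1:*

*(a) $G_T$ is irreducible over $\mathbb Q$;*

*(b) every eigenvalue of $T$ which is not a root of $G_T$ has order at most $(\log n)^C$.*

*Moreover $\deg G_T/n\to\kappa$ in probability, and $\kappa>0$.*

Thus the largest eigenvalue of a random tree has algebraic degree $(\kappa+o(1))n$, and any graph which has this eigenvalue has all the roots of $G_T$ in its spectrum. For fixed $\varepsilon>0$, with probability tending to 1, no eigenvalue of $T$ has degree or order between $(\log n)^C$ and $(\kappa-\varepsilon)n$.

**Theorem 2.** *There are $c,C>0$ such that the total height $\mathcal F_d=\sum_{\tau(\lambda)=d}\mu(\{\lambda\})$ of the peaks of order $d$ is at most $C\exp(-d^{\,c})$.*

Theorem 2 is weaker than the exponential decay seen in the simulations.

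The structure of the atoms of random trees is described in [Salez, 2020]. The criterion of [Bordenave et al., 2017] for a continuous component does not cover this model, so we include a short proof that $\kappa>0$. Irreducibility has been proved for special families of trees, see for example [Akbari and Mallahi-Karai, 2026].

For polynomials with independent coefficients, see [Breuillard and Varjú, 2019; Bary-Soroker et al., 2023; Kogler, 2026]. For dense random matrices, see [Eberhard, 2022; Ferber et al., 2023]. The closest work to ours is [Bary-Soroker et al., 2025], which proves irreducibility for random tridiagonal matrices under the Riemann hypothesis for Dedekind zeta functions. Like these authors, we use the mixing of transfer matrices modulo primes.

In place of the prime ideal theorem, we use a positivity argument. Resampling a small piece of the tree moves its characteristic polynomial in a pencil. The base points of this pencil are common roots, modulo very large primes, of the polynomials of two large branches. Each factorization divides the base points between the factors. The product formula forces the divisions given by different members of the pencil to be almost orthogonal, so few members can be reducible. This is an arithmetic analogue of the bounds for reducible members of a pencil of curves [Stein, 1989]. The positivity is that of the logarithmic energy at each place, as in [Favre and Rivera-Letelier, 2006].

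Sect. 2 gives the definitions and Sect. 3 the anti-concentration estimates. Sect. 4 proves everything except irreducibility. Sect. 5 shows that the resolvent of a random tree has large arithmetic height. Sect. 6 constructs the base points and proves Theorem 1(a). Two technical lemmas are proved in Appendices A and B.

## 2. Definitions and generalities

The letters $c,C$ denote positive absolute constants which may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### 2.1 Pure eigenvalues

In a rooted tree $U$, the *fringe subtree* $U(v)$ consists of $v$ and its descendants. It is *proper* if $v$ is not the root. Let $\chi_U$ be the characteristic polynomial of $U$, let $\chi_U^\circ$ be that of $U$ minus its root, and let $X_U=\chi^\circ_U/\chi_U$. Over any field $F$,
$$X_U=\Big(x-\sum_{v\text{ child of the root}}X_{U(v)}\Big)^{-1}\quad\text{in }F(x).\tag{1}$$
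For $a\in F$, we write $X_U(a)\in F\cup\{\infty\}$ for the value of this rational function.

Over $\mathbb R$, the poles of $X_U$ are the eigenvalues having an eigenvector which is nonzero at the root. They are simple and have positive residues. The coefficients of the characteristic polynomial of a forest on $m$ nodes count matchings, so their absolute values sum to at most $2^m$.

We say that $U$ is *$a$-pure* if $\chi_U(a)=0$ and $\chi_V(a)\ne0$ for every proper fringe subtree $V$. A *trap* is a pair $(v,\lambda)$, with $\lambda$ real and $v$ not the root, such that $U(v)$ is $\lambda$-pure and $X_{U\setminus U(v)}(\lambda)=0$. Here $U\setminus U(v)$ is rooted at the parent of $v$. The *size* of the trap is $|U(v)|$, which is at least $\tau(\lambda)$.

The next lemma is a form of the classical structure theory of tree eigenvectors. It shows that the two definitions of purity agree.

**Lemma 3.** *For real $\lambda$, the tree $U$ is $\lambda$-pure if and only if it has a nowhere vanishing eigenvector for $\lambda$. In that case $\lambda$ is simple. Otherwise the multiplicity of $\lambda$ is at most the number of traps $(v,\lambda)$.*

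*Proof.* Let $\psi$ be a nowhere vanishing eigenvector. Suppose that a proper fringe subtree has eigenvalue $\lambda$. Take a minimal one $U(v)$, with eigenvector $\varphi$; by minimality $\varphi(v)\ne0$. Pairing $\varphi$ with the eigenvalue equation of $\psi$ gives $\varphi(v)\psi(\text{parent of }v)=0$, a contradiction. So $U$ is $\lambda$-pure.

Now let $\psi\neq0$ be any eigenvector. Choose $v$ of maximal depth such that $\psi(v)\neq0$ and either $v$ is the root or $\psi$ vanishes at its parent. Then $\psi$ has no zero on $U(v)$, because a zero with a nonzero parent must have a nonzero child. Hence $U(v)$ is $\lambda$-pure.

If $U$ is $\lambda$-pure, $v$ must be the root. So no eigenvector vanishes anywhere, and $\lambda$ is simple. If $U$ is not $\lambda$-pure, $v$ has a parent $w$. The equation at $w$ gives a second neighbor of $w$ where $\psi\ne0$. The branch of this neighbor has a pole at $\lambda$, so $(v,\lambda)$ is a trap. Thus no nonzero eigenvector vanishes at all the traps. ∎

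Purity is preserved by algebraic conjugation, so $G_U\in\mathbb Z[x]$.

### 2.2 Stems

A *stem* $\Sigma$ of length $h$ is a path $v_0,\dots,v_{h-1}$ with a tree, called a *bush*, rooted at each $v_i$. Its *side trees* are the components left after the path is deleted. For a rooted tree $W$, we form $\Sigma\circ W$ by joining the root of $W$ to $v_{h-1}$, and we root it at $v_0$. Every node $v$ of depth $h$ in $U$ gives a decomposition $U=\Sigma_v\circ U(v)$.

Let $S_i$ be the sum of $X_V$ over the side trees $V$ at $v_i$. Let $D_\Sigma$ be the product of $\chi_V$ over all side trees. Put
$$\Theta(S)=\begin{pmatrix}x-S&-1\\1&0\end{pmatrix},\qquad M_\Sigma=\Theta(S_0)\cdots\Theta(S_{h-1}),\qquad \tilde M_\Sigma=D_\Sigma M_\Sigma .$$
By (1),
$$\binom{\chi_{\Sigma\circ W}}{\chi^\circ_{\Sigma\circ W}}=\tilde M_\Sigma\binom{\chi_W}{\chi_W^\circ}.\tag{2}$$
Up to sign, the nonzero entries of $\tilde M_\Sigma$ are characteristic polynomials of subforests of $\Sigma$. The stem is *regular at $a$* if $X_V(a)\ne\infty$ for every side tree $V$. In that case $M_\Sigma(a)\in SL_2(F)$.

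### 2.3 Random trees

A Galton–Watson tree with Poisson(1) offspring, conditioned to have $m$ nodes, is a uniform rooted labeled tree on $m$ nodes. Let $\mathbb P_h$ be the law of a stem with $h$ independent Galton–Watson bushes. We use the standard formulae
$$\mathbb P_h(|\Sigma|=m)=\frac hm\,\frac{e^{-m}m^{m-h}}{(m-h)!}\le Chm^{-3/2},\tag{3}$$
$$\mathbb E\sum_{v\text{ of depth }h}\phi(\Sigma_v,U(v))=\mathbb E\,\phi(\Sigma,W).\tag{4}$$
In (4), $U$ and $W$ are Galton–Watson trees and $\Sigma$ is independent of $W$ with law $\mathbb P_h$. The bound in (3) is sharp up to a constant when $m\ge h^2$.

For a uniform rooted tree of any size $m$,
$$\mathbb P(\text{at least }h^5\text{ nodes have depth}\le h)\le Ce^{-h}.\tag{5}$$
Indeed, by Cayley's formula, a given rooted tree on $j$ labeled nodes occurs at the root with probability $jm^{-j}$. So a rooted shape on $j$ nodes has on average at most $j$ embeddings. The $h$-tuples of nodes of depth at most $h$ span at most $(4h^3)^h$ marked shapes, each on at most $h^2+1$ nodes. Markov's inequality for the $h$-th moment gives (5).

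## 3. Anti-concentration methods

In this section $F$ is a field of characteristic $p$, and $1/p$ means $0$ in characteristic zero. For $b\in F^\times$ put
$$u_1=\begin{pmatrix}1&0\\b&1\end{pmatrix},\qquad u_2=\begin{pmatrix}1&-b\\0&1\end{pmatrix}.$$
Let $g_1,g_2,\dots$ be independent copies of $u_1^{\epsilon}u_2^{\epsilon'}$, where $\epsilon,\epsilon'$ are independent Bernoulli variables of mean $1/(1+e)$. The following lemma is proved in Appendix A.

**Lemma 4.** *For fixed $A_0,\dots,A_L\in PGL_2(F)$ and $y,z\in\mathbb P^1(F)$,*
$$\mathbb P(A_0g_1A_1\cdots g_LA_L\,y=z)\le C/p+C\exp(-L^{c}).$$

**Proposition 5.** *There is $c_1\in(0,1)$ such that the following hold with $\varepsilon_h=1/p+\exp(-h^{c_1})$.*

*(a) For all $a\in F$ and $y,z\in\mathbb P^1(F)$, $\ \mathbb P_h(\Sigma\text{ is regular at }a,\ M_\Sigma(a)y=z)\le C\varepsilon_h$.*

*(b) Let $a\ne0$ and let $U$ be a uniform rooted tree of any size. For every $z$, the probability that $X_U(a)=z$ and that some stem $\Sigma_v$ of length $h$ is regular at $a$ is at most $Ch^4\varepsilon_h$.*

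*Proof.* (a) If $a=0$, regularity forbids side trees with one node. This event has probability $e^{-h/e}$.

Let $a\neq0$. Group the bushes in consecutive pairs, and call a pair *active* if both its bushes have at most two nodes. At least $ch$ pairs are active, except with probability $Ce^{-ch}$. Condition on the set of active pairs and on all the other bushes. An active pair contributes
$$\Theta(\epsilon/a)\,\Theta(\epsilon'/a)=\Theta(0)\,u_1^\epsilon u_2^{\epsilon'}\,\Theta(0),\qquad b=1/a,$$
so Lemma 4 applies.

(b) Let $|U|=m$. By (3) and (4), the probability is at most $Cm^{3/2}$ times the probability that $\Sigma$ is regular at $a$, $X_{\Sigma\circ W}(a)=z$ and $|\Sigma\circ W|=m$.

Given the set of active pairs, the rest of $\Sigma\circ W$ consists of at most $h+1$ independent pieces. Each has size $j$ with probability at most $Cj^{-3/2}$. Their total size must lie in $[m-2h,m]$. For $m>4h$ one piece then has size at least $m/(2h+2)$, so this event has probability at most $Ch^4m^{-3/2}$. The same bound is trivial for $m\le4h$. Now condition on these pieces and apply Lemma 4 as in (a). ∎

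**Corollary 6.** *There is $c_2\in(0,1)$ such that a uniform rooted tree $U$ on $m$ nodes satisfies, for all $a$ and $z$,*
$$\mathbb P\big(X_U(a)=z,\ \chi_V(a)\neq0\text{ for all proper fringe subtrees }V\big)\le Cm/p+Ce^{-m^{c_2}}.\tag{6}$$
*In particular this bounds the probability that $U$ is $a$-pure. For every real $\lambda$ of finite order and every $m$,*
$$\mathbb P\big(X_U(\lambda)\in\{0,\infty\}\big)\le C\exp(-\tau(\lambda)^{c_2}).\tag{7}$$

*Proof.* The event in (6) is empty if $a=0$ and $m>1$. For $a\ne0$, apply (5) and Proposition 5(b) with $h=\lfloor m^{1/5}\rfloor$.

In (7) we may assume $\lambda\ne0$. Suppose $X_U(\lambda)=\infty$. Delete all nodes $v$ with $X_{U(v)}(\lambda)=0$, and let $V$ be the component of the root. Since residues are positive, every child of a node of $V$ has a finite value. So $\Sigma_v$ is regular at $\lambda$ for all $v\in V$.

By induction from the leaves, $X_{V(v)}(\lambda)=X_{U(v)}(\lambda)$ for $v\in V$. Hence $\lambda$ is an eigenvalue of $V$, and $|V|\ge\tau(\lambda)$. Apply (5) and Proposition 5(b) with $h=\lfloor\tau(\lambda)^{1/5}\rfloor$.

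Finally, $X_U(\lambda)=0$ requires a child of the root with a pole at $\lambda$. The root has fewer than two children on average, and their subtrees are uniform given their sizes. ∎

## 4. The degree of the pure factor

### 4.1 Statistics of traps

Root $T$ uniformly and let $Z_m$ be the number of traps of size $m$. Given its set of nodes, a proper fringe subtree is uniform. It is independent of its complement, which is also uniform. Thus
$$\mathbb E Z_m=\mathbb E\,\#\{v:|T(v)|=m\}\ \sum_\lambda\mathbb P(U\text{ is }\lambda\text{-pure})\,\mathbb P(X_{W}(\lambda)=0),\tag{8}$$
where $U$ and $W$ are uniform of sizes $m$ and $n-m$.

There are at most $\exp(Cm^{c_2/2})$ numbers of order at most $m^{c_2/2}$, and for these we use (6). For the others we use (7) and $\sum_\lambda\mathbb P(U\text{ is }\lambda\text{-pure})\le m$. This gives, for some $c_3>0$,
$$\mathbb EZ_m\le Cn\exp(-m^{c_3}).\tag{9}$$
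So w.h.p. no trap is larger than $(\log n)^{2/c_3}$. By Lemma 3, this proves Theorem 1(b).

Uniform trees converge locally in probability [Aldous, 1991]. Local convergence implies convergence of spectral distributions in the Kolmogorov–Smirnov metric; see [Salez, 2020, Theorem 1]. Hence the multiplicity of each fixed $\lambda$, divided by $n$, tends to $\mu(\{\lambda\})$ in probability.

By Lemma 3 and (9), the non-pure eigenvalues of order at least $d$ have expected total multiplicity at most $Cn\exp(-d^{\,c})$. This proves Theorem 2, and also that $\deg G_T/n\to\kappa$.

### 4.2 Positivity of $\kappa$

Let $R$ be large and put $\nu=\mu((R,\infty))$. Fringe subtrees of the same size are disjoint and not adjacent. By interlacing, the number of those of size $m$ which have an eigenvalue above $R$ is at most the number of eigenvalues of $T$ above $R$. Applied to stars with $\lceil R^2\rceil+1$ leaves, this gives $\nu\ge e^{-R^3}$.

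Every $\lambda>R$ has order at least $R^2$. By (7) and (8), the expected number of traps of size $m$ with $\lambda>R$ is therefore at most $Cm\exp(-R^{2c_2})(\nu+o(1))n$. Use this for $m\le R^{4/c_3}$, and use (9) for larger $m$. The atoms in $(R,\infty)$ then have total mass at most
$$CR^{8/c_3}\exp(-R^{2c_2})\,\nu+Ce^{-R^4/2}.$$
This is less than $\nu$ for large $R$. So $\kappa>0$.

### 4.3 Typical trees

Put $\delta=c_2/3$. Call a rooted tree $U$ on $m\in[n/\log n,\,n]$ nodes *typical* if:

- its eigenvalues lie in $[-\log n,\log n]$;
- its traps have size at most $(\log n)^{2/c_3}$;
- $\deg G_U\ge\kappa m/2$;
- every irreducible factor of $G_U$ has degree greater than $n^\delta$.

A uniform tree is typical w.h.p., uniformly in $m$. The first property holds because the maximal degree is w.h.p. at most $\log n$. The second and third were proved above. For the last, at most $\exp(Cn^{2\delta}\log n)$ algebraic integers have degree at most $n^\delta$ and all conjugates bounded by $\sqrt n$, and we apply (6) to each.

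## 5. Arithmetic height of the resolvent

Let $\lambda$ be a totally real algebraic integer of degree $d$, and let $K=\mathbb Q(\lambda)$. A *place* $\omega$ is an embedding of $K$ in $\mathbb R$ or in some $\overline{\mathbb Q}_p$, where $|p|=1/p$. Give each place mass $1/d$, and write $\int$ for the resulting sum. The places above each prime have total mass 1.

The product formula reads $\int\log|y|_\omega=0$ for $y\in K^\times$. A nonzero vector or matrix $\xi$ over $K$ has *height*
$$\operatorname{ht}\xi=\int\log\|\xi\|_\omega\ge0,$$
where $\|\cdot\|$ is the maximum norm. The height is invariant under scaling. We write $\eta_W$ for the column vector $(\chi_W(\lambda),\chi^\circ_W(\lambda))$.

The following lemma, proved in Appendix B, extends Proposition 5(a) to approximate equalities at all places.

**Lemma 7.** *Let $h$ be large. Suppose that $d>h^3$ and that all conjugates of $\lambda$ lie in $[-h,h]$. For each place, fix a row vector $\zeta_\omega$ and a column vector $\xi_\omega$ of norm 1, and a number $t_\omega\ge0$. If $\int t_\omega\le\exp(h^{c_1})$, then*
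$$\mathbb E_h\Big[\mathbf 1_{|\Sigma|\le h^3}\int\min\Big(t_\omega,\ \log^+\frac1{|\zeta_\omega\tilde M_\Sigma(\lambda)\xi_\omega|}\Big)\Big]\le h^{29}.$$

**Proposition 8.** *There is a constant $C_1$ with the following property. Suppose that $d>n^\delta$ and that all conjugates of $\lambda$ lie in $[-\log n,\log n]$. Let $W$ be a uniform rooted tree on $m\in[\sqrt n,n]$ nodes. Then w.h.p., uniformly in $\lambda$ and $m$, no fringe subtree of $W$ has eigenvalue $\lambda$, and*
$$\operatorname{ht}\eta_W\ge m/(\log n)^{C_1}.$$

*Proof.* A minimal fringe subtree with eigenvalue $\lambda$ is $\lambda$-pure and has more than $n^\delta$ nodes. So the first claim follows from (6). For the second, put $h=\lceil(\log n)^{2/c_1}\rceil$ and $L=h^{100}$.

*Step 1: small trees of large height.* We use the $L^2$ method of [Furstenberg, 1963]. Let $a$ be a conjugate of $\lambda$ and put $b=1/a$, so that $|b|\ge1/h$. The group $SL_2(\mathbb R)$ acts unitarily on $L^2(\mathbb R^2)$. Let $\varphi$ be a unit vector and put $\theta=\max_i\|u_i\varphi-\varphi\|$.

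The images of the cone $\{|x_1|<|x_2|\}$ under $u_2^{2hj}$, $1\le j\le9$, are disjoint. So the norm of $\varphi$ on this cone is at most $1/3+18h\theta$. Using $u_1$, the same holds on the complementary cone. Hence $\theta\ge c/h$.

For independent copies $g,g'$ of $g_1$,
$$\|\varphi\|^2-\|\mathbb E\,g\varphi\|^2=\tfrac12\mathbb E\|g\varphi-g'\varphi\|^2\ge c\theta^2.\tag{10}$$
So the operator $\mathbb E g$ has norm at most $1-c/h^2$. If $\varphi$ is the indicator of the unit disc, then $\langle M\varphi,\varphi\rangle\ge c\|M\|^{-2}$. Conditioning as in Proposition 5, we obtain
$$\mathbb E_L\big[\mathbf 1_{\Sigma\text{ regular at }a}\,\|M_\Sigma(a)\|^{-2}\big]\le C\exp(-cL/h^2).$$

By (3), $|\Sigma|\le L^3$ w.h.p. Such a stem is regular at all conjugates of $\lambda$, since $d>L^3$. Also $\|M_\Sigma(\lambda)\|_\omega\ge1$ at finite places, because the determinant is 1. By Markov's inequality, with probability at least $1/2$ we have $|\Sigma|\le L^3$ and $\operatorname{ht}M_\Sigma(\lambda)\ge h^{50}/3$.

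For the star with $i=0,1,2$ leaves, rooted at its center, $\eta$ is proportional to $\xi_i=(\lambda-i/\lambda,1)$. Put $y_i=M_\Sigma(\lambda)\xi_i$. The matrix with columns $\det(y_1,y_2)y_0$ and $\det(y_0,y_1)y_2$ is trilinear in the $y_i$, and it equals $\lambda^{-1}M_\Sigma(\lambda)(\xi_0\ \xi_2)$. Therefore
$$\operatorname{ht}M_\Sigma(\lambda)\le\operatorname{ht}y_0+\operatorname{ht}y_1+\operatorname{ht}y_2+C\log h.$$
So one of the three trees $V=\Sigma\circ\text{star}$ has $\operatorname{ht}\eta_V\ge h^{49}$.

By (4) and the pigeonhole principle, there is a size $s_0\in(L,L^3+3]$ such that the class
$$\mathcal V=\{V:\ |V|=s_0,\ \operatorname{ht}\eta_V\ge h^{49}\}$$
has Galton–Watson probability at least $cL^{-6}$.

*Step 2: the heights add.* A *gadget* is a tree $\Sigma\circ V$, where $V\in\mathcal V$ and $\Sigma$ has length $h$ and exactly $h^2$ nodes. This decomposition is unique. By (3) and (4), gadgets have Galton–Watson probability $q\ge ch^{-2}L^{-6}$.

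All gadgets have the same size, so those which occur as fringe subtrees of $W$ are disjoint. Let $J$ be their number. Since their size is a power of $\log n$ at most, Cayley's formula gives $\mathbb EJ\sim mq$ and $\mathbb EJ(J-1)\sim(mq)^2$. Hence $J\ge mq/2$ w.h.p.

Write these gadgets as $\Sigma_j\circ V_j$, and condition on everything except the $\Sigma_j$. These stems are then independent, with law $\mathbb P_h(\,\cdot\mid|\Sigma|=h^2)$.

By (1), $\eta_W$ is a multilinear function of the vectors $y_j=\tilde M_{\Sigma_j}(\lambda)\eta_{V_j}$. Let $F_j$ be its array of coefficients after $y_1,\dots,y_j$ have been substituted. If we view $F_{j-1}$ as a matrix with two columns, then $F_j=F_{j-1}y_j$, and $F_J=\eta_W$. Up to sign, the nonzero entries are values of characteristic polynomials of forests, so $\operatorname{ht}F_j\le n^2$ whenever $F_j\ne0$. When no fringe subtree has eigenvalue $\lambda$, the map $y_j\mapsto\eta_W$ is invertible by (2), and so every $F_{j-1}$ has rank 2.

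Fix $\Sigma_1,\dots,\Sigma_{j-1}$, and suppose that $F=F_{j-1}$ has a nonzero $2\times2$ minor $\Delta$. Write $\tilde M=\tilde M_{\Sigma_j}(\lambda)$, $D=D_{\Sigma_j}(\lambda)\ne0$ and $\eta=\eta_{V_j}$. Let $\zeta_\omega$ be the largest row of $F$ at $\omega$, scaled to norm 1, and let $\xi_\omega$ be $\eta$ scaled to norm 1. Put
$$t_\omega=\log\frac{2\|F\|^2}{|\Delta|},\qquad t'_\omega=\log^+\frac{2\|\tilde M\|}{|D|^2},$$
where the factors 2 are omitted at finite places. Then
$$\log\frac{\|F\|\,\|\eta\|}{\|F\tilde M\eta\|}\le\min\Big(t_\omega+t'_\omega,\ \log^+\frac1{|\zeta_\omega\tilde M\xi_\omega|}\Big).$$
The first bound comes from Cramer's rule, and the second from keeping one row of $F$.

We have $\int t_\omega\le3n^2\le\exp(h^{c_1})$ and $\int t'_\omega\le h^4$. The conditioning on $|\Sigma|=h^2$ costs a factor $Ch^2$. So Lemma 7 gives
$$\mathbb E\,(\operatorname{ht}F_{j-1}+\operatorname{ht}\eta_{V_j}-\operatorname{ht}F_j)^+\le h^{32}.$$
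By Markov's inequality, w.h.p. these losses sum to at most $Jh^{33}$. Hence $\operatorname{ht}\eta_W\ge J(h^{49}-h^{33})\ge mq/2$. ∎

## 6. Irreducibility of the pure factor

In this section we put
$$h=\lfloor n^{\delta/100}\rfloor,\qquad Y=\exp(h^{c_1}/2),\qquad s=\lceil(\log n)^{2/c_2}\rceil .$$
Thus $\log Y\ge n^c$ and $e^{s}=Y^{o(1)}$. We write $v_p$ for the $p$-adic valuation.

### 6.1 Common roots modulo large primes

For a typical tree $U$, let
$$\Delta_U=\operatorname{Res}\Big(G_U,\ \frac{d\chi_U}{dx}\prod_V\chi_V\Big),$$
where $V$ runs over the proper fringe subtrees of $U$ and over all unlabeled trees on at most $s$ nodes. This is a nonzero integer, and $\log|\Delta_U|\le e^{Cs}$.

A prime $p$ is *good for $U$* if $p>Y$ and $p\nmid\Delta_U$. For such $p$, every root $a\in\overline{\mathbb F}_p$ of $G_U$ is a simple root of $\chi_U$. Moreover $U$ is $a$-pure, and $\chi_V(a)\ne0$ whenever $|V|\le s$.

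Call a pair $(U_1,U_2)$ *admissible* if both trees are typical and $G_{U_1},G_{U_2}$ are coprime. Then no root of $G_{U_1}$ is an eigenvalue of $U_2$, and conversely, because non-pure eigenvalues have small degree.

**Proposition 9.** *There is a constant $C_2$ with the following property. Let $U_1,U_2$ be independent uniform rooted trees with sizes in $[n/\log n,n]$. Then w.h.p. the pair is admissible and*
$$\sum_{p\text{ good for both}}v_p\big(\operatorname{Res}(G_{U_1},G_{U_2})\big)\log p\ \ge\ \frac{n^2}{(\log n)^{C_2}}.$$

*Proof.* Admissibility follows from Sect. 4.3 and (6). Condition on a typical $U_1$. Fix an irreducible factor $\pi$ of $G_{U_1}$, with root $\lambda$.

By (3) and (4), w.h.p. there is a unique decomposition $U_2=\Sigma\circ W$ in which $\Sigma$ has length $h$ and $|\Sigma|\le h^3$. On such stems the law of $\Sigma$ is $(1+o(1))\mathbb P_h$. Given $|\Sigma|$, the tree $W$ is uniform and independent of $\Sigma$. By Proposition 8 and the product formula, w.h.p.
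$$\int\log\frac{\|\eta_W\|_\omega}{|\chi_{U_2}(\lambda)|_\omega}=\operatorname{ht}\eta_W\ge\frac n{(\log n)^{C_1+2}}.\tag{11}$$

Let $\mathcal S$ consist of the primes which are not good for $U_1$, together with those dividing $\operatorname{Res}(\pi,\chi_V)$ for some fringe subtree $V$ of $W$. These resultants are nonzero w.h.p., and then $|\mathcal S|\le2Y$. Each integrand in (11) is at most $n^4$, by the product formula.

Apply Lemma 7 with $\zeta_\omega=(1,0)$ and $\xi_\omega$ proportional to $\eta_W$. Take $t_\omega=n^4$ at the real places and above $\mathcal S$, and $t_\omega=0$ elsewhere. Summing over the $h^3$ values of $|\Sigma|$ bounds the expectation by $2h^{32}=o(\sqrt n)$. So w.h.p. these places contribute at most $\sqrt n$ to (11). At all other places $\|\eta_W\|_\omega=1$.

Write $\chi_{U_2}=G_{U_2}H_1H_2$, where $H_1$ collects the non-pure eigenvalues which belong to fringe subtrees of $W$. Then $H_1(\lambda)$ is a unit outside $\mathcal S$. The traps of the roots of $H_2$ are not in $W$ and are too small to contain $W$, so they lie in the side trees of $\Sigma$. By Lemma 3, $\deg H_2\le h^6$. Hence $H_2$ contributes at most $h^6\log(2\log n)\le\sqrt n$ at the finite places. It follows that w.h.p.
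$$\sum_{p\text{ good for }U_1}v_p\big(\operatorname{Res}(\pi,G_{U_2})\big)\log p\ge\frac{n\deg\pi}{(\log n)^{C_1+3}}.$$
By Markov's inequality, w.h.p. this holds for a set of factors $\pi$ of total degree at least $\frac12\deg G_{U_1}$. Summing over them gives the required bound for the primes good for $U_1$.

Finally, condition instead on a typical $U_2$. There are at most $e^{Cs}$ pairs $(p,a)$ with $p>Y$, $p\mid\Delta_{U_2}$ and $G_{U_2}(a)=0$ in $\overline{\mathbb F}_p$. By (6), w.h.p. $U_1$ is $a$-pure for none of them. In that case, every prime which is good for $U_1$ and divides the resultant is also good for $U_2$. ∎

### 6.2 Base points

For an admissible pair, write
$$f=X_{U_1}+X_{U_2}=B/A$$
in lowest terms, with $A$ monic. Then $A,B\in\mathbb Z[x]$, and $G_{U_1}G_{U_2}\mid A\mid\chi_{U_1}\chi_{U_2}$.

A *base point* is a pair $\sigma=(p,a)$, where $p$ is good for both trees and $a\in\overline{\mathbb F}_p$ is a common root of $G_{U_1}$ and $G_{U_2}$. By Hensel's lemma, $a$ lifts to roots $\theta_1\neq\theta_2$ of these two polynomials. They lie in the ring of integers $\mathcal O$ of an unramified extension of $\mathbb Q_p$. The residue $\rho_i$ of $X_{U_i}$ at $\theta_i$ is a unit. Put
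$$e=v_p(\theta_1-\theta_2),\qquad j=v_p(\rho_1+\rho_2).$$
The *weight* and the *defect* of $\sigma$ are
$$w_\sigma=(e-2j)^+\log p,\qquad d_\sigma=\min(e,j)\log p .$$
The sum in Proposition 9 equals $\sum_\sigma e\log p$, which is at most $\sum_\sigma(w_\sigma+2d_\sigma)$. A positive weight is at least $\log Y$.

Put $z=x-\theta_1$ and $t=\theta_2-\theta_1$. In $\mathcal O[[z]]$, both $A$ and $\chi_{U_1}\chi_{U_2}$ are unit multiples of $z(z-t)$. So for every $g\in\mathcal O[[z]]$ there is $\gamma\in\mathcal O[[z]]$ such that
$$A\cdot(g-f)=\text{unit}\times\big[\rho_1t-(\rho_1+\rho_2)z+z(z-t)\gamma(z)\big].\tag{12}$$
If $j<r<e-j$, the linear term of the bracket dominates on $|z|=p^{-r}$. Therefore:

$(\ast)$ *For $j<r<e-j$, the function $A\cdot(g-f)$ has exactly one zero in the disc $|x-\theta_1|\le p^{-r}$.*

We now show that the defects are negligible. Let $\mathbb P^*$ be the following law. The sizes $m_1,m_2\ge1$, with $m_1+m_2=n-s$, are chosen with probability proportional to $\frac{m_1^{m_1}}{m_1!}\frac{m_2^{m_2}}{m_2!}$. By Stirling's formula, this probability is of order $(m_1m_2)^{-1/2}$. Then $U_1,U_2,V$ are independent uniform rooted trees on $m_1,m_2,s$ nodes. W.h.p. both $m_1$ and $m_2$ exceed $n/\log n$.

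**Lemma 10.** *Under $\mathbb P^*$, w.h.p. the pair $(U_1,U_2)$ is admissible and*
$$\sum_\sigma w_\sigma\ge\frac{n^2}{2(\log n)^{C_2}}.\tag{13}$$

*Proof.* Put $\mathcal D(U_1,U_2)=\sum_\sigma d_\sigma$ for admissible pairs, and $\mathcal D=0$ otherwise. Let $T_0$ be the tree on $n_0=n-s+1$ nodes obtained by joining the two roots to a new node.

Consider a base point of an admissible pair. Since $\chi_{T_0}=\chi_{U_1}\chi_{U_2}\cdot(x-f)$, formula (12) shows that $p^{\min(e,j)}$ divides both $\chi_{T_0}(\theta_1)$ and $\chi'_{T_0}(\theta_1)$.

Root $T_0$ at the new node. By admissibility, neither $U_1$ nor $U_2$ is the subtree of a trap. So every non-pure eigenvalue of $T_0$ belongs to a proper fringe subtree of $U_1$ or $U_2$. Hence $\chi_{T_0}/G_{T_0}$ is a unit at $\theta_1$.

Let $G_a\in\mathcal O[x]$ be the monic factor of $G_{T_0}$ whose roots reduce to $a$. Its resultant with $\chi'_{T_0}$ lies in the ideal $(G_a,\chi'_{T_0})$. Evaluating at $\theta_1$, we find that this resultant is divisible by $p^{\min(e,j)}$.

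Now fix a tree $T_0$, and let the joining node range over all its nodes of degree 2. A pair $(p,a)$ is a base point for at most one of them. Otherwise one $a$-pure branch would contain another as a proper fringe subtree. So the sum of $\mathcal D$ over these nodes is at most
$$\log|\operatorname{Res}(G_{T_0},\chi'_{T_0})|\le n^2\log n.$$

By Cayley's and Stirling's formulae, a uniform tree $T_0$ has on average at least $cn_0^{5/2}(m_1m_2)^{-3/2}$ nodes of degree 2 with branches of sizes $m_1,m_2$. This is at least $c\sqrt n\,(m_1m_2)^{-1/2}$, and the two branches are independent and uniform. Therefore $\mathbb E^*\mathcal D\le Cn^{3/2}\log n$. Markov's inequality and Proposition 9 give (13). ∎

### 6.3 Few members of the pencil are reducible

This step is deterministic. Put $N=\deg A$, so that $\kappa n/(2\log n)\le N\le n-s$. For a rooted tree $V$ on $s$ nodes, let
$$P_V=\chi_VA-\chi_V^\circ B .$$
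Let $T$ be obtained by joining the roots of $U_1$ and $U_2$ to the root of $V$. Then
$$\chi_T=\frac{\chi_{U_1}\chi_{U_2}}A\,P_V.\tag{14}$$
Call $V$ *bad* if $P_V$ has an irreducible factor of degree in $(n^\delta,(N+s)/2]$.

**Proposition 11.** *Let $n$ be large, and let $(U_1,U_2)$ be an admissible pair satisfying (13). Then the bad trees $V$ give fewer than $n^{19}$ distinct functions $X_V$.*

*Proof.* Suppose not. Then there are $\ell=n^{18}$ trees $V_i$, with distinct functions $X_{V_i}$, such that the polynomials $P_{V_i}$ have monic irreducible factors $Q_i$ of the same degree $k>n^\delta$, with $\alpha=k/N\le2/3$. Put $R_i=A-iB$ for $1\le i\le\ell$. Consider the signed measures of total mass zero
$$\nu_i=\sum_{Q_i(x)=0}\delta_x-\alpha\sum_{R_i(x)=0}\delta_x .$$
Let $\mathcal S$ be the set of primes dividing $\operatorname{Res}(A,B)$. It has at most $n^3$ elements, and it contains the prime of every base point.

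*Primes outside $\mathcal S$.* Let $P=\beta A-\gamma B$ and $\hat P=\hat\beta A-\hat\gamma B$ be two different polynomials among the $P_{V_i}$ and $R_i$. Then $\Delta=\beta\hat\gamma-\hat\beta\gamma$ is nonzero and has degree at most $2s<k$. Also
$$\Delta A=\hat\gamma P-\gamma\hat P,\qquad \Delta B=\hat\beta P-\beta\hat P .$$
So a common root of $P$ and $\hat P$ is a root of $\Delta$. For $p\notin\mathcal S$, each $p$-adic root $x$ of $P$ satisfies $\max(|A(x)|,|B(x)|)=1$, and hence $|\hat P(x)|\ge|\Delta(x)|$.

Since $Q_i$ is irreducible, it is coprime to $\Delta$. For $R_i$ and $R_j$ we have $\Delta=j-i$. So the $\nu_i$ have disjoint supports. For $i\neq j$, the parts prime to $\mathcal S$ of $\operatorname{Res}(Q_i,Q_j)$ and $\operatorname{Res}(Q_i,R_j)$ divide the corresponding integer $\operatorname{Res}(Q_i,\Delta)$. That of $\operatorname{Res}(R_i,R_j)$ divides $(j-i)^N$. Therefore
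$$\Big|\sum_{p\notin\mathcal S}\iint\log|x-y|_p\,d\nu_i\,d\nu_j\Big|\le E:=Cks\log n\qquad(i\ne j).\tag{15}$$

*A positive matrix.* The roots of $Q_i$ are bounded by $\sqrt n$, by (14). Those of $R_i$ solve $f(x)=1/i$, and so are bounded by $2i+\log n$. Taking norms, two distinct roots are at distance at least $e^{-n^3}$ in every absolute value.

For $p\in\mathcal S$, define
$$K^{(p)}_{ij}=\iint\min\big(n^3,-\log|x-y|_p\big)\,d\nu_i\,d\nu_j=\int_0^{n^3}\sum_{\mathcal B}\nu_i(\mathcal B)\,\nu_j(\mathcal B)\,dr,\tag{16}$$
where $\mathcal B$ runs over the closed discs of radius $e^{-r}$ in $\overline{\mathbb Q}_p$. At infinity, spread each atom uniformly over a circle of radius $e^{-n^3}/2$ in $\mathbb C$. Let $K^{(\infty)}_{ij}$ be the mutual energy of the resulting measures for the kernel $-\log|x-y|$.

All these matrices are positive semidefinite. At infinity this holds because the logarithmic energy of a measure of total mass zero is nonnegative. Let $K$ be their sum. The regularizations do not change the off-diagonal entries, so the product formula and (15) give
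$$|K_{ij}|\le E\quad(i\neq j),\qquad\text{while}\qquad K_{ii}\le n^9.$$

*Contribution of the base points.* Let $\sigma$ have positive weight. Property $(\ast)$ applies to $P_{V_i}$, with $g=\chi_{V_i}/\chi_{V_i}^\circ$, because $p$ is good. It applies to $R_i$, with $g=1/i$, because $p>\ell$. So all the discs in $(\ast)$ have the same $\nu_i$-measure $\epsilon_{i\sigma}-\alpha$, where $\epsilon_{i\sigma}\in\{0,1\}$. Keeping only these discs in (16), we obtain
$$0\preceq\Gamma\preceq K,\qquad\Gamma_{ij}=\sum_\sigma w_\sigma(\epsilon_{i\sigma}-\alpha)(\epsilon_{j\sigma}-\alpha).$$

Let $\bar\epsilon_\sigma$ be the average of $\epsilon_{i\sigma}$ over $i$. Comparing the sums of the entries of $\Gamma$ and $K$ gives
$$\sum_\sigma w_\sigma(\bar\epsilon_\sigma-\alpha)^2\le E+n^9/\ell\le2E.$$
So the base points with $\bar\epsilon_\sigma<\alpha/2$ have total weight at most $8E/\alpha^2\le n^{2-\delta/2}$. By (13), the others carry at least half of the total weight. For each of them, the average of $(\epsilon_{i\sigma}-\alpha)^2$ over $i$ is at least $\bar\epsilon_\sigma(1-\alpha)^2\ge\alpha/18$.

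Next, $\operatorname{tr}\Gamma^2\le\operatorname{tr}K^2\le2\ell^2E^2$. On the other hand,
$$\ell^{-2}\operatorname{tr}\Gamma^2=\sum_{\sigma,\sigma'}w_\sigma w_{\sigma'}\Big(\frac1\ell\sum_i(\epsilon_{i\sigma}-\alpha)(\epsilon_{i\sigma'}-\alpha)\Big)^2\ge\Big(\frac\alpha{18}\Big)^2\,\frac{\log Y}2\sum_\sigma w_\sigma ,$$
where we kept only the terms $\sigma=\sigma'$. Hence
$$\log Y\sum_\sigma w_\sigma\le CE^2/\alpha^2\le Cn^2s^2(\log n)^2.$$
Since $\log Y\ge n^c$, this contradicts (13). ∎

### 6.4 Proof of Theorem 1(a)

Let $\mathcal R$ be the event that $G_T$ is reducible and has no factor of degree between 1 and $n^\delta$. By Sect. 4.3, it suffices to show that $\mathbb P(\mathcal R)\to0$.

First build $T$ from $U_1,U_2,V$ under $\mathbb P^*$. The pure eigenvalues of $T$ are not eigenvalues of $U_1$ or $U_2$, so $G_T\mid P_V$ by (14). On $\mathcal R$, the tree $V$ is therefore bad. By (6) with $F=\mathbb Q(x)$ and $a=x$, the function $X_V$ takes any given value with probability at most $C\exp(-(\log n)^2)$. Lemma 10 and Proposition 11 now give $\mathbb P^*(\mathcal R)\to0$.

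It remains to pass to the uniform law. Give a uniform tree $T$ two independent uniform marks. Let $\Xi$ be the number of interior nodes of the path between the marks whose bush has exactly $s$ nodes. If a marked tree together with one such node is chosen uniformly, cutting at this node produces the law $\mathbb P^*$. Hence
$$\mathbb E[\Xi\,\mathbf 1_{\mathcal R}]=\mathbb P^*(\mathcal R)\,\mathbb E\,\Xi .$$
Put $\beta_m=m^me^{-m}/m!$, and let $q_s$ be the Galton–Watson probability of size $s$. Counting gives
$$\mathbb E\,\Xi=q_s\sum_{m_1+m_2=n-s}\beta_{m_1}\beta_{m_2}/\beta_n\le Cq_s\sqrt n .$$

Fix $\varepsilon>0$ and put $j=\lfloor\varepsilon\sqrt n\rfloor$. Let $\Sigma$ be a stem of length $j$ with $|\Sigma|<n$. The path begins with $\Sigma$ and continues beyond it with probability $\mathbb P_j(\Sigma)\beta_{n-|\Sigma|}/\beta_n$. This is at least $\mathbb P_j(\Sigma)$, since $\beta_m$ is decreasing.

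By (3), $\mathbb P_j(|\Sigma|\ge n)\le C\varepsilon$. Under $\mathbb P_j$, the number of bushes of size $s$ is binomial with mean $jq_s\to\infty$. So $\Xi\ge\varepsilon q_s\sqrt n/2$ with probability at least $1-C\varepsilon-o(1)$. Therefore
$$\mathbb P(\mathcal R)\le C\varepsilon+C\varepsilon^{-1}\mathbb P^*(\mathcal R)+o(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 7. Conclusion

For uniform random labeled trees, we have obtained the following results.

- With high probability, the eigenvalues with a nowhere vanishing eigenvector are exactly the algebraic conjugates of the largest eigenvalue.
- Their proportion tends to $\kappa>0$. The weight of the continuous component is therefore also the normalized degree of a number field.
- With high probability, all other eigenvalues, including all degenerate ones, have order at most $(\log n)^C$.
- The peaks of order $d$ have total height at most $C\exp(-d^{\,c})$.

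We have not proved that $\mathcal F_d$ decays exponentially, and the value $\kappa\approx0.80827$ remains numerical. We have also not determined the Galois group of $G_T$. It is natural to expect the full group of signed permutations of the pairs $\pm\lambda$.

## Appendix A. Random products on the projective line

We prove Lemma 4. The data lie in a finitely generated ring, in which we invert $b$, the determinants, and one nonzero coordinate of each of $y$ and $z$. Equalities survive reduction modulo a maximal ideal. The residue field is finite, and its characteristic can be taken arbitrarily large if $F$ has characteristic zero. So we may assume that $F$ is finite. We may also assume that $p>400$.

By Dickson's theorem [Gorenstein, 1980, Theorem 2.8.4], $u_1$ and $u_2$ generate a subgroup $\Lambda\cong PSL_2(\mathbb F_q)$ of $PGL_2(F)$, where $\mathbb F_q=\mathbb F_p(b^2)$. The product theorem [Helfgott, 2008; Pyber and Szabó, 2016, Theorem 4] states that every generating set $S$ of $\Lambda$ satisfies $S^3=\Lambda$ or $|S^3|\ge c|S|^{1+c}$. By iteration, the word ball $\mathcal B_r$ has at least $\min(|\Lambda|,\exp(r^c))$ elements for $r\ge C$.

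Let $\varphi$ be a probability vector on $\mathbb P^1(F)$, with $\ell^2$ norm $\|\varphi\|$. Put $\theta=\max_i\|u_i\varphi-\varphi\|$. We claim that
$$\theta\ge c\|\varphi\|\,\big(\log(2/\|\varphi\|)\big)^{-C}\qquad\text{if }\|\varphi\|^2\ge10/p.\tag{17}$$
The argument adapts the isoperimetric method of [Coulhon and Saloff-Coste, 1993].

Suppose first that $\varphi(x)\ge\|\varphi\|/10$ for some $x$. One of $u_1,u_2$ has an orbit of length $p$ through $x$. At most 400 points have $\varphi\ge\|\varphi\|/20$. Hence $400\,\theta\ge\|\varphi\|/20$.

Otherwise, choose $r\le C(\log(2/\|\varphi\|))^C$ with $|\mathcal B_r|\ge100\|\varphi\|^{-6}$. This is possible since $|\Lambda|\ge p^3/10$. Expand $\langle g\varphi,\varphi\rangle^3$ as a sum over triples of points. A projective map is determined by the images of three distinct points, so the triples of distinct points contribute at most 1 in total over all $g$. Thus
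$$\sum_{g\in\mathcal B_r}\langle g\varphi,\varphi\rangle^3\le1+3|\mathcal B_r|\,\|\varphi\|_\infty^2\|\varphi\|^4\le\tfrac1{25}|\mathcal B_r|\,\|\varphi\|^6.$$
So some $g\in\mathcal B_r$ has $\langle g\varphi,\varphi\rangle\le\|\varphi\|^2/2$. Then $r\theta\ge\|g\varphi-\varphi\|\ge\|\varphi\|$. This proves (17).

The maps $A_i$ preserve the norm, and averaging never increases it. By (10) and (17), each random factor increases $t=\log(2/\|\varphi\|)$ by at least $ct^{-C}$, until $\|\varphi\|^2<10/p$. So the image of a point under $\lfloor L/2\rfloor$ random factors has a law with
$$\|\varphi\|^2\le10/p+C\exp(-L^c).$$
The same holds for the inverse factors. Split the product in the middle, move its first half to the side of $z$, and apply the Cauchy–Schwarz inequality. ∎

## Appendix B. From exact to approximate equalities

We prove Lemma 7. Put $H=h^4$. For a place $\omega$ and $r>0$, let $\mathcal E(\omega,r)$ be the set of stems of length $h$ such that
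$$|\Sigma|\le h^3,\qquad|\zeta_\omega\tilde M_\Sigma(\lambda)\xi_\omega|\le e^{-r},\qquad|D_\Sigma(\lambda)|_\omega>e^{-r/H^6}.$$
We claim that
$$\mathbb P_h(\mathcal E(\omega,r))\le\begin{cases}C\exp(-h^{c_1})&\text{if }r>H^4,\\ C/p+C\exp(-h^{c_1})&\text{if }r\le H^4\text{ and }\omega\text{ lies above }p.\end{cases}\tag{18}$$

By the main theorem of elimination theory, there are finitely many fixed integer polynomials $\Phi$ in the entries of four $2\times2$ matrices $M_1,\dots,M_4$, with two properties.

- Over any algebraically closed field, they all vanish exactly when there are nonzero $\zeta,\xi$ with $\zeta M_i\xi=0$ for $i=1,\dots,4$.
- For all coordinates $\zeta_j,\xi_k$, the product of $\Phi$ with a fixed power of $\zeta_j\xi_k$ lies in the ideal generated over $\mathbb Z$ by the four forms $\zeta M_i\xi$.

Let $\mathcal I\subset\mathbb Z[x]$ be the set of all $\Phi(\tilde M_{\Sigma_1},\dots,\tilde M_{\Sigma_4})$ with $\Sigma_i\in\mathcal E(\omega,r)$. These polynomials and their integer factors have degree at most $Ch^3$ and coefficients at most $e^{Ch^3}$. The same holds for the $D_\Sigma$ and their factors. By the second property, every $P\in\mathcal I$ satisfies $|P(\lambda)|_\omega\le e^{-r}$ if $\omega$ is finite, and $|P(\lambda)|_\omega\le e^{H-r}$ if $\omega$ is real.

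Suppose that $a$, in an algebraically closed field, is a common zero of $\mathcal I$, and that $D_\Sigma(a)\ne0$ for all $\Sigma\in\mathcal E(\omega,r)$. The span of the matrices $\tilde M_\Sigma(a)$ is generated by four of them. So one pair $\zeta,\xi$ satisfies $\zeta M_\Sigma(a)\xi=0$ for all these stems, and Proposition 5(a) applies. It therefore suffices to find such a point $a$, in characteristic 0 for the first case of (18) and in characteristic $p$ for the second.

*Case $r>H^4$.* If $\mathcal I\subset\{0\}$, take $a$ transcendental over $\mathbb Q$. Otherwise factor a nonzero $P\in\mathcal I$. Its content has absolute value at least $e^{-H}$ at $\omega$, and it has at most $H$ nonconstant factors. So some primitive irreducible factor $\pi$ has $|\pi(\lambda)|_\omega\le e^{-r/(2H)}$.

If $\pi$ did not divide some $\hat P\in\mathcal I$, the Bézout identity for their resultant, evaluated at $\lambda$, would give
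$$e^{-H^2}\le|\operatorname{Res}(\pi,\hat P)|_\omega\le2e^{H^2-r/(2H)},$$
which is false. If $\pi$ divided $D_\Sigma$, then $|D_\Sigma(\lambda)|_\omega\le e^{H-r/(2H)}\le e^{-r/H^6}$, which is excluded on $\mathcal E(\omega,r)$. So we can take for $a$ a root of $\pi$.

*Case $r\le H^4$, with $\omega$ above $p$.* If all of $\mathcal I$ vanishes modulo $p$, take $a$ transcendental over $\mathbb F_p$. Otherwise choose $P\in\mathcal I$ nonzero modulo $p$, and let $a$ be the reduction of $\lambda$ at $\omega$. It is a common zero of $\mathcal I$.

Suppose that $D_\Sigma(a)=0$. The multiplicity of $a$ in $P$ is at most $H$, so $D_\Sigma^HP_1\equiv PP_2\pmod p$ for integer polynomials $P_1,P_2$ with $P_1(a)\ne0$. Hence
$$|D_\Sigma(\lambda)|_\omega\le\max(e^{-r},1/p)^{1/H}\le e^{-r/H^6},$$
which is again excluded. This proves (18).

For $|\Sigma|\le h^3$, the integrand of Lemma 7 is at most
$$H^6\log^+\frac1{|D_\Sigma(\lambda)|_\omega}+\int_0^{t_\omega}\mathbf 1_{\Sigma\in\mathcal E(\omega,r)}\,dr .$$
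Since $d>h^3$, the algebraic integer $D_\Sigma(\lambda)$ is nonzero, and its conjugates are at most $e^H$. By the product formula, the first term sums to at most $H^7$.

We split the expectation of the second term into three parts.

- The real places with $r\le H^4$ give at most $H^4$.
- The terms $C/p$ of (18) with $p\le\exp(h^{c_1})$ give at most $CH^4\sum_p1/p\le H^5$.
- Everything else gives at most $C\exp(-h^{c_1})\int t_\omega\le C$.

The total is at most $h^{29}$. ∎
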